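\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\lst}{\le_{\mathrm{st}}}

\title{\Large\bf Distribution-constrained Stopping of Many Brownian Maxima:\\ the Price of an Exact Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We take $N$ independent Brownian motions, stop one of them at each of $N$ prescribed dates, and maximize the expected sum of their running maxima up to a finite horizon $T$. If the dates are prescribed only in law, this splits into $N$ copies of the distribution-constrained problem studied by Deng and Zhang \cite{DZ}. We ask how much is lost by prescribing them exactly.

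It is optimal to stop the path with the largest drawdown. For arbitrary dates, the total loss is at most $C\sqrt T(\log N)^{3/2}$, and it is $O(\log N)$ if a fixed fraction of the dates lies beyond $T$. These bounds require no regularity. If the dates are the quantiles of a law whose stopping boundary is smooth and strictly positive on $[0,\infty)$, the loss is asymptotic to $\frac{\Lambda_T}{2\pi}\log N$, where $\Lambda_T>0$ is the total increase of the Lagrange multiplier.
\end{abstract}

\section{Introduction}

Let $B$ be a standard Brownian motion, $M_t:=\sup_{s\le t}B_s$ its running maximum, and $R:=M-B$ its drawdown, which is a reflected Brownian motion. Fix a horizon $T\in(0,\infty)$. For a law $\mu$ on $(0,\infty]$, set
\begin{equation}\label{eq:soft}
\cV(\mu):=\sup_{\tau\sim\mu}\E[M_{\tau\wedge T}],
\end{equation}
where $\tau$ may be a stopping time of any filtration in which $B$ is a Brownian motion.

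Stopping under a constraint on the law of $\tau$ goes back to Bayraktar and Miller \cite{BM} and Beiglb\"ock et al.\ \cite{BEES}. The latter showed that the expected maximum is largest when one stops as soon as $R$ reaches a time-dependent boundary. For atomless $\mu$, Deng and Zhang \cite{DZ} obtained this boundary from a time-reversed stopping problem. They proved its optimality by attaching a Lagrange multiplier to every discrete boundary.

The constraint $\tau\sim\mu$ holds only on average. If $N$ independent paths follow the optimal rule, the number stopped by a given time misses its target by about $\sqrt N$. Someone who must close $N$ positions on a fixed schedule has no such freedom. This suggests the following problem.

Let $B^1,\dots,B^N$ be independent Brownian motions in a common filtration, with maxima $M^i$ and drawdowns $R^i$. Fix \emph{dates} $0<t_1\le\dots\le t_N\le\infty$. Call stopping times $\tau_1,\dots,\tau_N$ \emph{admissible} if they are almost surely a rearrangement of the dates, and set
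\begin{equation}\label{eq:hard}
V_N:=\sup_{(\tau_i)\text{ admissible}}\E\sum_{i=1}^NM^i_{\tau_i\wedge T},
\qquad \mu_N:=\frac1N\sum_{k=1}^N\delta_{t_k},
\qquad \Gamma_N:=N\cV(\mu_N)-V_N .
\end{equation}
A path chosen uniformly at random is stopped with law $\mu_N$, so $\Gamma_N\ge0$. This number is the price of the exact constraint. We ask: (i) which rule attains $V_N$; (ii) how large $\Gamma_N$ can be; (iii) what its asymptotics are.

Replacing an exact constraint by its mean is Whittle's relaxation \cite{Whi}. For selection problems with finitely many states and a fixed number of decision dates, the loss is $O(\sqrt N)$ \cite{BS}, and it is smaller under nondegeneracy conditions \cite{GGY}. The constants there depend on the number of dates, which for us grows with $N$. A logarithmic loss is known for the knapsack and multisecretary problems \cite{Lue,Bray}, where independent items are each inspected once. For the convergence of finite-population stopping problems to their mean-field limits, see \cite{TTZ,BEH}.

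The closest work is that of Klump \cite{Kl}. He studied the particle system in which the outermost particle is removed at times determined by $\mu$, and identified its hydrodynamic limit through the inverse first-passage problem. A law of large numbers of this kind corresponds to $\Gamma_N=o(N)$. We know of no earlier rate for $\Gamma_N$. For Brownian bees \cite{BBNP}, a related system with branching, Siboni, Sasorov and Meerson \cite{SSM} predicted that the edge has variance of order $\log N/N$. The logarithm in our asymptotics has the same origin.

Question (i) is settled by a coupling of the kind used in \cite{DFPS,BBNP}. Our main contributions concern (ii) and (iii).

First, we prove that $\Gamma_N\le C\sqrt T(\log N)^{3/2}$ for all dates, and that $\Gamma_N=O(\log N)$ when a fixed fraction of the dates exceeds $T$. The optimal boundary of \eqref{eq:soft} may be very rough, and we never use it. Instead, we take the multiplier attached to the \emph{random} boundary drawn by the $N$ paths themselves. This multiplier anticipates the future. We bound the resulting bias by the square roots of the excursion lengths of a time-reversed reflected process, and we estimate these uniformly over all boundaries.

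Second, for the quantiles of a law with a smooth and strictly positive boundary, we find the limit of $\Gamma_N/\log N$. It is positive, so the logarithmic bound is sharp. Here we use that the drawdown stopped at each date has a log-concave law, which turns bounds on its quantiles into bounds on all its moments.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:main} states the results. Sections~\ref{sec:rule}, \ref{sec:bound} and~\ref{sec:constant} prove, in turn, the optimality of the rule, the general bound and the exact asymptotics.

\section{Main results}\label{sec:main}

A path is \emph{running} at time $t$ if its stopping time exceeds $t$. Under every admissible rule, the number of running paths is
\[
n(t):=\#\{k:t_k>t\}.
\]
We write $\lst$ for the usual stochastic order and $g_r$ for the centered Gaussian density of variance $r$.

\subsection{The optimal rule}

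The \emph{largest-drawdown rule} $(\hat\tau_i)$ stops, at each finite date, the running path with the largest drawdown. Equal dates are treated one after another.

\begin{theorem}\label{thm:rule}
For all dates and all admissible $(\tau_i)$,
\[
\sum_iM^i_{\tau_i\wedge T}\lst\sum_iM^i_{\hat\tau_i\wedge T}.
\]
In particular, $(\hat\tau_i)$ attains $V_N$.
\end{theorem}

\subsection{A bound for arbitrary dates}

The \emph{quantile dates} of a law $\mu$ on $(0,\infty]$ are $t_k:=\inf\{t:\mu((0,t])\ge k/N\}$. With $p(t):=\mu((t,\infty])$, they satisfy $n(t)=\lceil Np(t)\rceil$.

\begin{theorem}\label{thm:bound}
There is an absolute constant $C$ such that, for all $N\ge2$, $T>0$ and all dates,
\[
0\le\Gamma_N\le C\,\sqrt{T\log\frac{eN}{n(T)\vee1}}\;\log N .
\]
In particular, for the quantile dates of any law with $p(T)>0$,
\begin{equation}\label{eq:quantile-bound}
\Gamma_N\le C\sqrt{T\log(e/p(T))}\,\log N .
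\end{equation}
\end{theorem}

The law may have atoms, gaps, a singular part, and mass arbitrarily close to zero.

\subsection{The exact constant for smooth boundaries}

Let $b:[0,\infty)\to(0,\infty)$ be of class $C^\infty$, and let $\tau_b:=\inf\{t:R_t\ge b(t)\}$. For $t\le T$ and $0\le y\le b(t)$, let $h(t,y)$ be the probability that a Brownian motion started from $y$ at time $t$ reaches $0$ before it reaches $b$ and before time $T$. Define
\begin{equation}\label{eq:gamma}
\gamma(t):=-\tfrac12h_y(t,b(t)),\qquad \psi(t):=\int_0^t\gamma(s)\,ds,\qquad \Lambda_T:=\psi(T).
\end{equation}
By Hopf's lemma, $\Lambda_T>0$. The function $\psi$ is the Lagrange multiplier of \eqref{eq:soft}: we will see that $\tau_b\wedge T$ maximizes $\E[M_\tau-\psi(\tau)]$ over all stopping times $\tau\le T$.

\begin{theorem}\label{thm:constant}
Let $b:[0,\infty)\to(0,\infty)$ be of class $C^\infty$, and take the quantile dates of the law of $\tau_b$. Then, for every $T>0$,
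\[
\lim_{N\to\infty}\frac{\Gamma_N}{\log N}=\frac{\Lambda_T}{2\pi}.
\]
\end{theorem}

\begin{remark}\upshape
Here is an informal explanation. Let $f$ be the density of $\tau_b$. Stopping a path at time $t$ at distance $\delta$ from $b$ costs about $\gamma(t)\delta^2$. By Proposition~\ref{prop:clt}, the optimal rule misses $b$ with mean square error about $\log N/(2\pi Nf(t))$. An interval of length $dt$ contains $Nf(t)\,dt$ dates, so $f$ cancels in the total cost.
\end{remark}

\begin{remark}\upshape
For a constant boundary $b$, the sine series of $h$ gives
\[
\Lambda_T=\frac T{2b}-\frac b6+\frac{2b}{\pi^2}\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}e^{-j^2\pi^2T/(2b^2)} .
\]
As $T/b^2\to\infty$, we have $\log(1/p(T))\sim\pi^2T/(8b^2)$, and hence $\Lambda_T\sim\frac{\sqrt2}{\pi}\sqrt{T\log(1/p(T))}$. Thus \eqref{eq:quantile-bound} has the right order in $N$, and its coefficient has the right order in $T$ and in $p(T)$ as $p(T)\to0$.

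We do not prove that the order $(\log N)^{3/2}$ is attained. Also, Theorem~\ref{thm:constant} does not cover boundaries that start at zero, although Theorem~\ref{thm:bound} does.
\end{remark}

\section{Proof of the optimality of the rule}\label{sec:rule}

The \emph{counting function} $F(t,x)$ of a system of paths is the number of running paths with drawdown at most $x$ at time $t$. We write $t-$ for the state at time $t$ before any path is stopped at that time.

\begin{lemma}\label{lem:coupling}
Consider $N$ drawdown processes driven by independent Brownian motions, with arbitrary initial values known at time $0$, and stopped at arbitrary stopping times. Let $F'$ be their counting function and $n'(t)$ the number running. On the same space there is a copy of the largest-drawdown system, started from zero, whose counting function satisfies
\[
F'(t,x)\le F(t,x)+\Delta_t,\qquad \Delta_t:=\max_{t_k\le t}\big(n'(t_k)-n(t_k)\big)^+,
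\]
for all $t,x\ge0$, with $\max\varnothing=0$. The same holds at $t-$, with the maximum over $t_k<t$.
\end{lemma}

\begin{proof}
The inequality $F'\le F+\Delta$ holds if and only if all but at most $\Delta$ running paths of the first system can be matched to distinct running paths of the second with no larger drawdown. For the nontrivial direction, discard the $\Delta$ smallest drawdowns of the first system and match in increasing order.

The inequality holds at time $0$. At time $0$ and after each date, choose such a matching and extend it to a permutation of the labels. Until the next date, drive each path of the second system by the Brownian motion of its partner. By L\'evy's characterization, the new driving motions are independent Brownian motions. Reflected paths with the same driving motion stay ordered, and stopping paths of the first system only lowers $F'$. At a date $t_k$, the rule replaces $F$ by $F\wedge n(t_k)$, while $F'\le n'(t_k)\le n(t_k)+\Delta_{t_k}$. So the inequality persists.
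\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Apply the lemma to an admissible rule. Then $n'=n$ and $\Delta=0$, so the matching is a bijection between the running paths. A path with drawdown $y$ at time $s$ raises its maximum during $[s,t]$ by $(\sup_{s\le r\le t}(B_r-B_s)-y)^+$, which is nonincreasing in $y$. Hence the largest-drawdown system gains at least as much between any two dates, almost surely.
\end{proof}

\section{Proof of the general bound}\label{sec:bound}

Let $s_1<\dots<s_J$ be the distinct dates in $(0,T)$, with multiplicities $m_j$. We allow arbitrary initial drawdowns $y_1,\dots,y_N$, in which case $M^i$ denotes the increase of the maximum since time $0$. Let $\hat V$ be the expected reward of the largest-drawdown rule. All constants in this section are absolute.

\subsection{A dual bound for every choice of thresholds}

Fix thresholds $c=(c_1,\dots,c_J)\in(0,\infty)^J$. Let $Z$ be an auxiliary process running \emph{backward} in time from $Z_T=0$. It moves as a reflected Brownian motion, except that $Z_{s_j-}=Z_{s_j}\wedge c_j$. We say that there is a \emph{cut} at $s_j$ if $Z_{s_j}>c_j$. Set
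\[
\kappa_j:=\E(Z_{s_j}-c_j)^+,\qquad \Lambda(c):=\sum_j\kappa_j,\qquad
v^c(t,y):=\E(Z_t-y)^++\sum_{s_j>t}\kappa_j .
\]
The function $v^c(t,\cdot)$ is nonincreasing and depends only on the thresholds after $t$. Tanaka's formula between dates, and the definition at dates, give
\begin{equation}\label{eq:v}
v^c_t+\tfrac12v^c_{yy}=0,\qquad v^c_y(t,0)=-1,\qquad v^c(s_j-,y)=v^c(s_j,y\wedge c_j),\qquad v^c(T,\cdot)=0 .
\end{equation}
By It\^o's formula, $v^c(t,y)$ is therefore the expected increase of $M$ on $[t,T]$ when the drawdown starts at $y$ and is reset to $R\wedge c_j$ at each $s_j>t$. In particular, $v^c\le(J+1)\sqrt T$. Since $v^c(s_j,c_j)=\sum_{l\ge j}\kappa_l$, we have
\begin{equation}\label{eq:D}
D(c):=\sum_iv^c(0,y_i)-\sum_jm_jv^c(s_j,c_j)=\sum_i\E(Z_0-y_i)^++\sum_jn(s_j)\kappa_j .
\end{equation}
The numbers $v^c(s_j,c_j)$ are the multipliers of \cite[Lemma 5.1]{DZ}. Their description by a reflected process is due to Kruse and Strack \cite{KS}.

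\begin{lemma}\label{lem:dual}
If all $y_i=0$, then $N\cV(\mu_N)\le D(c)$ for every $c$.
\end{lemma}

\begin{proof}
By \eqref{eq:v}, $M_t+v^c(t,R_t)$ is a martingale between dates and has nonpositive jumps. Also $v^c(s_j-,y)\ge v^c(s_j,c_j)$ for all $y$. For $\tau\sim\mu_N$ and $\rho=\tau\wedge T$, we get
\[
v^c(0,0)\ge\E[M_\rho+v^c(\rho-,R_\rho)]\ge\E[M_\rho]+\frac1N\sum_jm_jv^c(s_j,c_j).\qedhere
\]
\end{proof}

\subsection{The thresholds drawn by the paths}

Let $\xi_j$ be the smallest drawdown among the paths stopped at $s_j$ by the largest-drawdown rule. We will use $c=\xi$ in Lemma~\ref{lem:dual}. For a cut at $s_j$, let $\ell_j$ be the distance from $s_j$ to the nearest cut in $(0,s_j)$, or to $0$ if there is none. Define
\[
\Sigma(c):=\E\sum_{j:\text{ cut at }s_j}\sqrt{\ell_j}.
\]
The next lemma expresses the bias of a data-dependent choice through its sensitivity to the noise, in the spirit of Stein's risk estimate \cite{Ste}.

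\begin{lemma}\label{lem:bias}
We have $\E D(\xi)\le\hat V+2\,\E\Sigma(\xi)$.
\end{lemma}

\begin{proof}
Let
\[
\Phi(t):=\E\Big[\sum_{i:\hat\tau_i>t}v^\xi(t,R^i_t)+\sum_iM^i_{t\wedge\hat\tau_i}\Big].
\]
At $s_j$, the paths that continue have drawdown at most $\xi_j$, and those that stop have drawdown at least $\xi_j$. By \eqref{eq:v}, $\Phi$ jumps there by $-m_j\E v^\xi(s_j,\xi_j)$. Elsewhere $\Phi$ is continuous, and $\Phi(T)=\hat V$. Thus $\E D(\xi)-\hat V$ is the total decrease of $\Phi$ between dates.

\smallskip\noindent\emph{Step 1: the derivative of $\Phi$.}
Fix one of the intervals into which the dates divide $(0,T)$. Let $s$ be its right endpoint and $n$ the number of running paths. For $x\in[0,\infty)^n$, let $\Xi(t,x)$ be the random vector of later thresholds produced by the rule when it starts from drawdowns $x$ at time $t$. Put
\[
\Psi(t,x,y):=\E\sum_{i=1}^nv^{\Xi(t,x)}(t,y_i),\qquad x,y\in[0,\infty)^n.
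\]
By the Markov property and \eqref{eq:v}, $\Psi(t,\cdot)$ is obtained by applying the Neumann heat semigroup in all $2n$ variables, for time $s-t$, to a fixed bounded function, and then adding $\sum_i\E(M_{s-t}-y_i)^+$. Hence $\Psi$ is smooth for $t<s$ and solves the backward heat equation. It satisfies $\Psi_{x_i}=0$ on $\{x_i=0\}$ and $\Psi_{y_i}=-1$ on $\{y_i=0\}$.

Let $\mathbf R_t$ be the vector of running drawdowns. The first sum in $\Phi(t)$ has expectation $\E\Psi(t,\mathbf R_t,\mathbf R_t)$. In It\^o's formula only the mixed derivatives remain:
\begin{equation}\label{eq:Phi-prime}
\Phi'(t)=\E\sum_i\Psi_{x_iy_i}(t,\mathbf R_t,\mathbf R_t).
\end{equation}

\smallskip\noindent\emph{Step 2: sensitivity to the thresholds.}
The function $h^c:=-v^c_y=\Pbb(Z_t>y)$ solves the backward heat equation between dates, equals $1$ at $y=0$, and satisfies $h^c(s_j-,y)=h^c(s_j,y)\1_{\{y<c_j\}}$. For $t<s_j$, let $q_j(t,y,z)$ be the transition density from $(t,y)$ to $(s_j,z)$ of Brownian motion killed at $0$, and killed at any $s_l\in(t,s_j)$ where it exceeds $c_l$. Then $h^c(t,y)$ equals $\int_0^{c_j}q_j(t,y,z)h^c(s_j,z)\,dz$ plus a term independent of $c_j$. So $h^c(t,y)$ is $C^1$ in $c$, with
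\[
\partial_{c_j}h^c(t,y)=q_j(t,y,c_j)\,\Pbb(\text{cut at }s_j).
\]
Let $t'=(t+s_j)/2$. Ignoring the killing on $[t,t']$ gives
\[
q_j(t,y,c_j)\le(\pi(s_j-t))^{-1/2}\int q_j(t',y',c_j)\,dy'.
\]
By symmetry of the heat kernel, the integral is the probability that a Brownian motion run backward from $(s_j,c_j)$ survives until $t'$. This is at most the probability that $Z$, restarted from $(s_j,c_j)$, has no cut in $(t',s_j)$. Hence, for every $y$,
\begin{equation}\label{eq:aj}
0\le\partial_{c_j}h^c(t,y)\le a_j(t,c):=\frac{\Pbb(\text{cut at }s_j,\ 2\ell_j\ge s_j-t)}{\sqrt{\pi(s_j-t)}} .
\end{equation}

\smallskip\noindent\emph{Step 3: sensitivity of the thresholds.}
Realize $\Xi(t,\cdot)$ as follows. Until the next date, drive the $i$th path by the $i$th Brownian motion. After each date, sort the running paths and drive the $i$th smallest by the $i$th Brownian motion. For fixed noise, $x\mapsto\Xi_j(t,x)$ is a composition of reflected flows, sortings and coordinate projections. It is therefore $1$-Lipschitz for the supremum norm. By Rademacher's and Fubini's theorems, for almost every $x$ it is almost surely differentiable at $x$, with $\sum_i|\partial_{x_i}\Xi_j|\le1$. For such $x$ and all $y$, \eqref{eq:aj} gives
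\[
-\sum_i\Psi_{x_iy_i}(t,x,y)=\E\sum_{i,j}\partial_{c_j}h^{\Xi}(t,y_i)\,\partial_{x_i}\Xi_j\le\E\sum_{s_j>t}a_j(t,\Xi(t,x)).
\]
Since $\mathbf R_t$ has a density, \eqref{eq:Phi-prime} yields $-\Phi'(t)\le\E\sum_{s_j>t}a_j(t,\xi)$. Integrate in $t$, and use $\int_0^{2\ell}(\pi r)^{-1/2}dr\le2\sqrt\ell$.
\end{proof}

\subsection{Excursions from a rough boundary}

The following estimate holds for every boundary. Its proof compares a gradient with a concave function of the solution, as in the method of Bakry and Ledoux \cite{BL}.

\begin{lemma}\label{lem:excursions}
For all $c$ and $r>0$, the expected number $A(r)$ of cuts with $\ell_j\ge r$ is at most $C(1+\Lambda(c)/\sqrt r)$. Consequently,
\[
\Sigma(c)\le C\big(\sqrt T+\Lambda(c)\log(J+1)\big).
\]
\end{lemma}

\begin{proof}
We have $\Sigma(c)=\int_0^TA(r)\,dr/(2\sqrt r)$. The second claim thus follows from the first, together with $A(r)\le J$ for $r\le T/(J+1)^2$.

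For the first claim, take $r=1$ by Brownian scaling. Reverse the clock, so that $Z$ starts from $0$ at time $0$, runs forward and is right-continuous. Keep the names $s_j,c_j,\kappa_j$. Put
\[
U(s,y):=\E(Z_s-y)^+,\qquad h:=-U_y,\qquad
\vartheta(s):=2e^{-s/8}+2\sum_{s_j\le s}\kappa_je^{-(s-s_j)/8}.
\]
Between dates, $U$ and $h$ solve the heat equation. At $s_j$, they are replaced by $(U-\kappa_j)^+$ and $h\1_{\{y<c_j\}}$.

\smallskip\noindent\emph{Step 1: a gradient estimate.}
Let $I(u,\vartheta):=u+\sqrt{\vartheta(u+\vartheta)}$, so that $u+\vartheta\le I\le2(u+\vartheta)$. We claim that
\begin{equation}\label{eq:gradient}
Q:=I(U,\vartheta)-h\ge0 .
\end{equation}
For $s\le2$ this holds because $\vartheta\ge1$. It holds for large $y$ because $h\to0$.

Next take $y=0$ and $s\ge2$. The sum of $Z_s$ and the amounts cut during $(s-2,s]$ dominates a reflected Brownian motion started from $0$ at time $s-2$. Therefore $U(s,0)+\vartheta(s)\ge\sqrt{4/\pi}>1$, and $Q(s,0)\ge0$.

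A date preserves \eqref{eq:gradient}. Indeed, $h$ becomes $0$ for $y\ge c_j$, while for $y<c_j$ the Cauchy--Schwarz inequality gives
\[
I(U-\kappa_j,\vartheta+2\kappa_j)=U-\kappa_j+\sqrt{(\vartheta+2\kappa_j)(U+\vartheta+\kappa_j)}\ge I(U,\vartheta)+(\sqrt2-1)\kappa_j .
\]
Between dates, $\vartheta'=-\vartheta/8$ and $\vartheta I_\vartheta\le\sqrt{\vartheta(U+\vartheta)}$, so
\[
Q_s-\tfrac12Q_{yy}=\vartheta'I_\vartheta-\tfrac12I_{uu}h^2
\ge\frac{\sqrt{\vartheta(U+\vartheta)}}8\Big(\frac{h^2}{(U+\vartheta)^2}-1\Big).
\]
The right side is positive wherever $Q<0$. The minimum principle now proves \eqref{eq:gradient}. The jump of $h(s_j,\cdot)$ at $c_j$ causes no difficulty, because $U$ is continuous and the upper limit of $h$ at this point, from later times, is at most $h(s_j,c_j-)$.

\smallskip\noindent\emph{Step 2: counting the cuts.}
By \eqref{eq:gradient}, $-\partial_y\log(U+\vartheta)\le2$. Hence, for $x,a\ge0$,
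\[
h(s,(x-a)^+)\le2e^{2a}\big(U(s,x)+\vartheta(s)\big).
\]
Let $l\ge1$ be an integer such that $(l,l+1]$ contains a date, and let $x$ be the lowest threshold in this interval. Let $O$ be the oscillation of the driving Brownian motion on it. A cut in $(l,l+1]$ requires $Z_l+O>x$. Since $O$ is independent of $Z_l$ and $h(l,0)=1$, this has probability at most $2\E[e^{2O}](U(l,x)+\vartheta(l))$.

The function $U(\cdot,x)$ is nondecreasing between dates, drops by at most $\kappa_j$ at $s_j$, and vanishes at the date with threshold $x$. Thus $U(l,x)\le\sum_{l<s_j\le l+1}\kappa_j$. Each interval $(l,l+1]$, $l\ge0$, contains at most one cut with $\ell_j\ge1$. Summing gives
\[
A(1)\le1+C\Lambda(c)+C\sum_{l\ge1}\vartheta(l)\le C(1+\Lambda(c)).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

Lemmas~\ref{lem:bias} and~\ref{lem:excursions} give a constant $C_1\ge1$ such that
\begin{equation}\label{eq:key}
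\E D(\xi)\le\hat V+C_1\big(\sqrt T+\E\Lambda(\xi)\log N\big)
\end{equation}
for every system of at most $N$ paths, with any initial drawdowns and any horizon. We use this inequality twice: first to bound $\E\Lambda(\xi)$, and then to bound $\Gamma_N$.

Let $n_*:=4C_1\log N$ and $T':=T\wedge\inf\{t\ge0:n(t)\le n_*\}$. Replacing $T$ by $T'$ lowers $N\cV(\mu_N)$ by at most $n_*\sqrt T$ and does not raise $V_N$. We are done if $T'=0$. Otherwise we work with the horizon $T'$.

Split $[0,T')$ into the blocks on which $N2^{-i-1}<n(t)\le N2^{-i}$. At most $1+\log_2(N/(n(T)\vee1))$ blocks are nonempty. For such a block, let $T_i$ be its length and $n_i>n_*$ the number of paths running at its start. Let $\Lambda_i$ be the quantity $\Lambda(\xi)$ computed for this block alone, using the dates in its interior.

Apply \eqref{eq:key} to the block, conditionally on its initial drawdowns. By \eqref{eq:D}, the left side is at least $\frac12n_i\E\Lambda_i$. Each path gains at most $\sqrt{T_i}$ in expectation. Therefore
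\[
\tfrac12n_i\E\Lambda_i\le(n_i+C_1)\sqrt{T_i}+\tfrac14n_*\E\Lambda_i .
\]
As $\Lambda_i$ is bounded and $n_i>n_*\ge C_1$, this gives $\E\Lambda_i\le8\sqrt{T_i}$.

Recall that $v^c(0,0)$ is the expected gain of a path that is reset at the thresholds. On each block this gain is largest if the path enters the block at $0$, and then it is at most $\Lambda_i+\sqrt{T_i}$. Hence
\[
\E\Lambda(\xi)\le\E v^\xi(0,0)\le9\sum_i\sqrt{T_i}\le C\sqrt{T\log\frac{eN}{n(T)\vee1}} .
\]
Lemma~\ref{lem:dual} holds for each realization of $\xi$. Combining it with \eqref{eq:key} on $[0,T']$, we obtain
\[
\Gamma_N\le n_*\sqrt T+C_1\big(\sqrt T+\E\Lambda(\xi)\log N\big),
\]
which proves the theorem.\qed

\section{Proof of the exact asymptotics}\label{sec:constant}

We work under the assumptions of Theorem~\ref{thm:constant}, with $N$ large. Positive constants $c,C$, and those implicit in $\asymp$, may now depend on $b$ and $T$. Set
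\[
G(t):=\Pbb(\tau_b\le t),\qquad f:=G',\qquad w(t,y):=\Pbb(\tau_b>t,\ R_t>y),\qquad u:=-w_y .
\]
For the largest-drawdown rule, let $\xi_k$ be the drawdown stopped at $t_k$, and let $w_N(t,y)$ be the number of running paths with drawdown above $y$. Write
\[
\bar w:=\E w_N,\quad \delta_k:=\xi_k-b(t_k),\quad \eps_k:=(Nf(t_k))^{-1/2},\quad L:=\log N,\quad k_0:=\lceil L^2\rceil .
\]
Let $K$ be the first index with $t_K\ge T$. We will show that $\E\delta_k^2\approx\eps_k^2L/(2\pi)$.

\subsection{Preliminary estimates}

By Schauder theory and Hopf's lemma \cite{Lie}, $u$ is smooth up to the curve $y=b(t)$, and $f(t)=-\frac12u_y(t,b(t))>0$ for $t>0$. Smoothness includes the point $(0,b(0))$, near which $u$ extends by zero to negative times.

\begin{lemma}\label{lem:boundary}
The density $f$ is increasing near $0$. There is $c_0>0$ such that, for $0<t\le T+1$ and $0\le z\le c_0t$,
\[
c_0t<b(t),\qquad G(t)\asymp t^2f(t),\qquad u(t,b(t)-z)\asymp f(t)z .
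\]
If $t_k\le T+1$, then $\eps_k\asymp t_k/\sqrt k$. If also $j<k\le2j$, then $t_j\asymp t_k$, $\eps_j\asymp\eps_k$ and $t_k-t_j\asymp(k-j)\eps_k^2$.
\end{lemma}

\begin{proof}
Only small $t$ needs an argument. Let $b_0=b(0)$. The ratio $u(t,y)/(2g_t(y))$ is the probability that a Brownian bridge from $0$ to $y$ stays in $(-b,b)$. On $[0,t]$, the boundary differs from its chord by $O(t^2)$. For $y=b(t)-tz$, this probability therefore tends to $1-e^{-2b_0z}$ as $t\to0$, locally uniformly in $z\ge0$. Hence
\[
u^{(t)}(s,z):=\frac{u\big(t+t^2s,\ b(t+t^2s)-tz\big)}{2g_t(b(t))}\longrightarrow2e^{b_0^2s/2}\sinh(b_0z)
\]
locally uniformly. The function $u^{(t)}$ vanishes at $z=0$ and is annihilated by $\partial_s-\frac12\partial_{zz}+tb'(t+t^2s)\partial_z$. By the boundary Schauder estimates, its derivatives also converge locally uniformly.

Since $f(t+t^2s)=t^{-1}g_t(b(t))\,u^{(t)}_z(s,0)$, we obtain the estimate on $u$ and $t^2f'/f\to b_0^2/2$. L'H\^opital's rule then gives $t^2f/G\to b_0^2/2$. Finally, $\log(k/j)=\int_{t_j}^{t_k}f/G\asymp1/t_j-1/t_k$ shows that $t_j\asymp t_k$. The other claims follow from $f\asymp G/t^2$ and $G(t_k)=k/N$.
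\end{proof}

We use two facts about log-concave measures. Their marginals are log-concave \cite{Pre}. If a real variable $Y$ has a log-concave law and $\Pbb(|Y|\le a)\ge2/3$, then $\Pbb(|Y|>sa)\le2^{-(s+1)/2}$ for $s\ge1$ \cite{Bor}.

\begin{lemma}\label{lem:logconcave}
If $t_k<\infty$, the law of $\xi_k$ is log-concave. Thus $\Pbb(|\delta_k|\le a)\ge2/3$ implies $\|\delta_k\|_3\le Ca$.
\end{lemma}

\begin{proof}
Represent the drawdowns as $|W^i|$, for independent Brownian motions $W^i$. By symmetry under permutations and sign changes, $\xi_k$ has the law of $W^k_{t_k}$ conditioned on
\[
\{W^j_{t_j}\ge|W^i_{t_j}|\text{ for all }j\le k\text{ and }i\ge j\}.
\]
This is a convex condition on a Gaussian vector.
\end{proof}

\begin{lemma}\label{lem:sliding}
If $j<k\le2j$ and $t_k\le T+1$, there is $\lambda\in[1,C]$ such that
\[
\delta_k\lst\lambda\delta_j+C(k-j)\eps_k/\sqrt k .
\]
\end{lemma}

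\begin{proof}
The derivative of $\log(G^{-1})'$ is $-(f'/f^2)\circ G^{-1}$, which is bounded above by Lemma~\ref{lem:boundary}. With $\lambda^2:=\max\{t_k/t_j,\,e^{C(k-j)/N}\}$, it follows that
\begin{equation}\label{eq:gaps}
t_k-t_{k-i}\le\lambda^2(t_j-t_{j-i}),\qquad 1\le i<j.
\end{equation}
Start $N$ paths from zero at time $t_k-\lambda^2t_j\le0$. Apply the largest-drawdown rule to them at the dates $t_k-\lambda^2(t_j-t_i)$, $i<j$. By scaling, their largest running drawdown $x$ at time $t_k$ has the law of $\lambda\xi_j$.

Use this as the first system in Lemma~\ref{lem:coupling}. By \eqref{eq:gaps}, $n'-n\le k-j$ at all dates before $t_k$. Hence $F(t_k-,x)\ge(N-j+1)-(k-j)=n(t_k-)$, that is, $\xi_k\le x$. We conclude because $b$ is Lipschitz on $[0,T+1]$ and $\lambda-1\le C(t_k-t_j)/t_j\le C(k-j)\eps_k/\sqrt k$.
\end{proof}

\subsection{A time-reversed representation}

We now adapt the time-reversed representation of \cite{DZ} to finitely many paths. Fix $0<t\le t_K$, and let $\beta:=b+\alpha$ for a constant $|\alpha|\le\frac12\min_{[0,T+1]}b$. Let $X$ be an auxiliary Brownian motion. Its initial law $\omega$ is either a point mass in $(0,\beta(t))$ or uniform on a subinterval. Let $\theta$ be the first $r\le t$ with $X_r\notin(0,\beta(t-r))$, or $\infty$ if there is none. For $s<t$, let $q(s,\cdot)$ be the density of $X_{t-s}$ on $\{\theta>t-s\}$, and set
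\[
\phi(s,y):=\Pbb(\theta\le t-s,\ X_\theta=0)+\int_0^yq(s,y')\,dy',\qquad \phi(t,y):=\omega([0,y)).
\]
The function $\phi_*(s):=\phi(s,\infty)$ is nondecreasing, with values in $[0,1]$.

For $s<t$, the function $\phi$ is $C^1$ and piecewise smooth. It solves $\phi_s+\frac12\phi_{yy}=0$ below $\beta$, equals $\phi_*$ above $\beta$, and satisfies $\phi_y(s,0)=0$. For $0\le s_0<t$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\int w_N(t,\cdot)\,d\omega+\sum_{s_0<t_j\le t}\phi(t_j,\xi_j)
=\sum_{i:\hat\tau_i>s_0}\phi(s_0,R^i_{s_0})+\int_{s_0}^tw_N(s,\beta(s))\,d\phi_*(s)+\cM,
\end{equation}
where $\cM:=-\sum_i\int_{s_0}^t\1_{\{s<\hat\tau_i\}}q(s,R^i_s)\,dB^i_s$. If $\alpha=0$, the same computation for one path stopped at $\tau_b$ gives
\begin{equation}\label{eq:ito-one}
\int w(t,\cdot)\,d\omega+\int_{s_0}^t\phi_*f\,ds=\E[\phi(s_0,R_{s_0});\tau_b>s_0].
\end{equation}
The number of dates in an interval differs from $N\int f$ over that interval by at most $1$. Since $\phi_*$ is monotone, $\sum\phi_*(t_j)$ differs from $N\int\phi_*f$ by at most $1$ as well. Taking $s_0=0$ in \eqref{eq:ito}, we obtain
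\begin{equation}\label{eq:lower}
\int w_N(t,\cdot)\,d\omega\ge NA+\cM-1,\qquad A:=\phi(0,0)-\int_0^t\phi_*f\,ds .
\end{equation}
If $\alpha=0$, then $A=\int w(t,\cdot)\,d\omega$. In particular, $\bar w\ge Nw-1$.

\medskip\noindent\textbf{Kernel estimates.}
Write $r=t-s$ and $y=\beta(s)-z$, and suppose first that $X_0=\beta(t)-d$. Girsanov's theorem, with an integration by parts in the exponent, gives
\begin{equation}\label{eq:girsanov}
q(s,y)=e^{O(|z-d|+r)}\big(g_r(z-d)-g_r(z+d)\big)P .
\end{equation}
Here $P$ is the probability that a three-dimensional Bessel bridge of length $r$ from $d$ to $z$ stays below $\beta(t-\cdot)$. It tends to $1$ as $r,d,z\to0$. In particular,
\begin{equation}\label{eq:q-point}
q(s,y)\le Cr^{-1/2}\min\{1,dz/r\}\,e^{-(z-d)^2/(4r)} .
\end{equation}
Now let $\omega$ be uniform on an interval of length $\rho$ inside $[\beta(t)-d,\beta(t)]$. Averaging \eqref{eq:q-point} gives $\|q(s,\cdot)\|_\infty\le C\min\{\rho^{-1},r^{-1/2},d/r\}$. If $\rho=d$, it also gives
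\begin{equation}\label{eq:q-uniform}
q(s,y)\le\frac{Cd}{d^2+r}\,e^{-cz^2/(d^2+r)} .
\end{equation}
The survival event is convex in the path, so $q(s,\cdot)$ is log-concave and hence unimodal.

Suppose that $\alpha=0$, $d\ge1/N$, and $|\bar w-Nw|\le m$ up to time $t$. Since $u(t-r,X_r)$, stopped at $\theta$, is a nonnegative local martingale, we have $\int q\,u\,dy\le\int u(t,\cdot)\,d\omega$. By unimodality, $q^2$ has total variation $2\|q\|_\infty^2$ in $y$. Therefore
\begin{equation}\label{eq:variance}
\E\cM^2=\int_0^t\!\!\int\big(Nq^2u+(\bar w-Nw)\,\partial_y(q^2)\big)\,dy\,ds
\le CNLd\int u(t,\cdot)\,d\omega+Cm\log\frac{ed}\rho .
\end{equation}

\subsection{Bounds of the correct order}

\begin{lemma}\label{lem:crude}
For $k\le K$, we have $|\bar w-Nw|\le C\sqrt k$ up to time $t_k$. For $k\le k_0$, we have $\|\delta_k\|_3\le C(\log L)/L$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:coupling} to $N$ paths stopped independently at $b$. This gives $\bar w\le Nw+1+\E\Delta_{t_k}$ up to time $t_k$. The sequence $n'(t_j)/(1-j/N)$ is a martingale, and $K/N$ stays away from $1$. Doob's inequality thus yields $\E\Delta_{t_k}\le C\sqrt k$. We already know that $\bar w\ge Nw-1$.

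By the strong Markov property at $\tau_b$, we have $\Pbb(R_{t_k}\ge b(t_k))\asymp k/N$. Also, $\xi_k$ lies between the largest and the $k$th largest of $R^1_{t_k},\dots,R^N_{t_k}$. So for $k\le k_0$, with probability tending to $1$, both $\xi_k$ and $b(t_k)$ lie between the upper quantiles of $R_{t_k}$ of levels $L^3/N$ and $1/(LN)$. These quantiles are $\sqrt{2t_kL}\,(1+O((\log L)/L))$. Since $b(t_k)\le C$, Lemma~\ref{lem:logconcave} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:apriori}
We have $|\bar w-Nw|\le CL$ up to time $t_K$, and $\|\delta_k\|_3\le C\eps_k\sqrt L$ for $k_0\le k\le K$.
\end{proposition}

\begin{proof}
Let $m_k:=1+\sup_{t\le t_k,\,y\ge0}|\bar w-Nw|$, so that $m_k\le C\sqrt k$. Let $m:=m_K$ and $S:=\max_{k_0\le k\le K}\|\delta_k\|_3^2/\eps_k^2$. We bound $S$ in terms of $m$, and then $m$ in terms of $S$.

\smallskip\noindent\emph{Step 1: the lower tail.}
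Let $k\le K$, $z\ge1$ and $d=z\eps_k\le c_0t_k$. Use \eqref{eq:lower} with $t=t_k$, $\alpha=0$, and $\omega$ uniform on $[b(t)-d,b(t)]$. The left side vanishes on $\{\delta_k\le-d\}$. Lemma~\ref{lem:boundary} and \eqref{eq:variance} give $NA\ge cz^2$ and $\E\cM^2\le C(z^2L+m_k)$. With $a_k:=(L+\sqrt{m_k})^{1/2}$, Chebyshev's inequality yields
\begin{equation}\label{eq:lower-tail}
\Pbb(\delta_k\le-z\eps_k)\le Ca_k^2/z^2,\qquad \E[\delta_k^-\wedge c_0t_k]\le Ca_k\eps_k .
\end{equation}

\smallskip\noindent\emph{Step 2: the upper tail.}
Let $k_0\le k\le K$, and fix $H\ge1$. In this proof the constants do not depend on $H$, and $N$ is large depending on $H$. Put $\nu:=\lceil H\sqrt k\rceil$ and $\varrho:=(t_k-t_{k-\nu})^{1/2}\asymp\sqrt\nu\,\eps_k$. Then $\nu\le k/2$ and $2\varrho\le c_0t_{k-\nu}$.

Let $\Pi$ be smooth and odd, with $0\le\Pi'\le1$, $\Pi'=1$ on $[-1,1]$, and $\Pi'=0$ outside $[-2,2]$. Let $\chi$ be a smooth bump supported in $(t_{k-\nu},t_k)$, with values in $[0,1]$, equal to $1$ on the middle third, and with $|\chi'|\le C\varrho^{-2}$. Consider the test function
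\[
\chi(s)\big[\Pi\big((y-b(s))/\varrho\big)+\Pi(\infty)\big],
\]
which vanishes near $y=0$. Its image under $\partial_s+\frac12\partial_{yy}$ has total variation at most $C\varrho^{-2}$ in $y$. Apply It\^o's formula to our $N$ paths and to $N$ paths stopped at $b$, subtract the expectations, and integrate by parts in $y$. This gives $\sum_j\chi(t_j)\E\Pi(\delta_j/\varrho)\le Cm_k$. Since $\sum_j\chi(t_j)\ge c\nu$, there is $j\in(k-\nu,k)$ with
\begin{equation}\label{eq:local-mean}
\varrho\,\E\Pi(\delta_j/\varrho)\le C\eps_km_k/\sqrt\nu .
\end{equation}
Using \eqref{eq:lower-tail} for $j$, and $m_k\le C\sqrt k$, we deduce
\[
\E[\delta_j^+\wedge\varrho]\le C\eps_k\big(a_k+\sqrt{m_k/H}\big).
\]
As $L\le\sqrt k$, the right side is at most $C\eps_kk^{1/4}\le C\varrho/\sqrt H$. For large $H$ it is less than $\varrho/6$, and then $\delta_j$ exceeds six times the right side with probability at most $1/6$. By Lemma~\ref{lem:sliding},
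\[
\Pbb\Big(\delta_k>C\eps_k\big(H+a_k+\sqrt{m_k/H}\big)\Big)\le\tfrac16 .
\]
Also $\Pbb(\delta_k<-Ca_k\eps_k)\le\frac16$ by \eqref{eq:lower-tail}. Lemma~\ref{lem:logconcave} now gives
\begin{equation}\label{eq:S}
S\le C\big(H^2+L+\sqrt m+m/H\big).
\end{equation}

\smallskip\noindent\emph{Step 3: the paths above the boundary.}
Let $k_0\le k\le K$, $t\in[t_k,t_{k+1})$ and $Y:=w_N(t,b(t))$. Let $2\le l\le c_1k$, where $c_1>0$ is small. Suppose that $Y\ge7l$. Each of these $Y$ paths satisfies $B^i_{t_{k+l}}-B^i_t\le-\sqrt{t_{k+l}-t}$ with conditional probability greater than $1/7$. With conditional probability at least $1/2$, at least $l$ of them do. One of those is still running just before $t_{k+l}$, so
\[
\delta_{k+l}\ge\sqrt{t_{k+l}-t}-C(t_{k+l}-t)\ge c\sqrt l\,\eps_k .
\]
The additive error in Lemma~\ref{lem:sliding}, applied to the indices $k<k+l$, is at most $C\sqrt{c_1l}\,\eps_k$. For small $c_1$, we get
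\[
\Pbb(Y\ge7l)\le2\,\Pbb(\delta_k\ge c\sqrt l\,\eps_k).
\]
Summing over $l$ gives $\E[Y\wedge4k]\le C\E[Y\wedge c_1k]\le C(1+S)$. Moreover, $Y$ is at most the number of paths that have reached $b$ by time $t$. This number is binomial with mean at most $2k$, so $\E(Y-4k)^+\le1$. Thus $\bar w(t,b(t))\le C(1+S)$.

\smallskip\noindent\emph{Step 4: closing the estimate.}
Let $t_{k_0}<t\le t_K$. Step 3 bounds $(\bar w-Nw)(t,x)$ for $x\ge b(t)$. For $x=b(t)-d\in(0,b(t))$, use \eqref{eq:ito} and \eqref{eq:ito-one} with $X_0=x$ and $s_0=t_{k_0}$:
\[
(\bar w-Nw)(t,x)\le m_{k_0}+C(1+S)+\sum_{s_0<t_j\le t}\E\big[\phi_*(t_j)-\phi(t_j,\xi_j)\big].
\]
For $0\le z\le b(s)$, we have
\[
\phi_*(s)-\phi(s,b(s)-z)\le Cz^2d\,(d^2+t-s)^{-3/2}.
\]
This follows by integrating \eqref{eq:q-point} if $t-s\ge d^2$ or $z\le d/2$, and from $\phi_*\le1$ otherwise. Bound the last term of the sum by $1$, and use $\eps_j^2\asymp t_{j+1}-t_j$ for the others. The sum is then at most
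\[
1+CS\int_0^\infty d\,(d^2+r)^{-3/2}dr\le1+CS .
\]
Since $m_{k_0}\le CL$ and $\bar w\ge Nw-1$, we conclude that $m\le C(L+S)$. Together with \eqref{eq:S} for a large fixed $H$, this gives $m+S\le CL$.
\end{proof}

\subsection{The Gaussian limit}

\begin{proposition}\label{prop:clt}
Let $k=k(N)\le K$ be such that $t_k$ has a positive limit, and let $\sigma:=\eps_k\sqrt{L/(2\pi)}$. Then $\delta_k/\sigma$ converges in law to a standard normal variable, and $\E\delta_k^2/\sigma^2\to1$.
\end{proposition}

\begin{proof}
We show that every limit law dominates the standard normal law and has nonpositive mean. Write $t=t_k$, and note that $Nf(t)\sigma^2=L/(2\pi)$. Fix $x\in\mathbb R$ and $\eta>0$. Constants may now depend on $x$, $\eta$ and $\lim t_k$.

\smallskip\noindent\emph{Step 1: the profile near the boundary.}
For $t/2\le s\le t$ and $z<b(s)$, we claim that
\begin{equation}\label{eq:profile}
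\E|w_N-Nw|(s,b(s)-z)\le CN\sigma(\sigma+|z|).
\end{equation}
We have $u(s,b(s)-z)\le Cz^+$. For $z\le\sigma$, the left side of \eqref{eq:profile} is at most $2Nw+CL\le CN\sigma^2$. For $z>\sigma$, apply \eqref{eq:lower} at time $s$, with $\alpha=0$ and $\omega$ uniform on $[b(s)-z,b(s)-z+\sigma]$. By monotonicity of $w_N$ and \eqref{eq:variance}, the negative part of $w_N-Nw$ has mean at most $CNz\sigma+\E|\cM|+1\le CNz\sigma$. The mean of $w_N-Nw$ itself is at most $CL$, so \eqref{eq:profile} follows.

\smallskip
From now on, take $\alpha=(x+\eta)\sigma$, $d=\eta\sigma$, and $\omega$ uniform on $[\beta(t)-d,\beta(t)]$. By \eqref{eq:lower},
\begin{equation}\label{eq:inclusion}
\Pbb(\delta_k\le x\sigma)\le\Pbb(\cM\le1-NA).
\end{equation}

\smallskip\noindent\emph{Step 2: the term $A$.}
Let $\tilde w$ equal $w$ below $b$, and $f(s)(y-b(s))^2$ above $b$. Then
\[
\tilde w(s,b(s)+z)=f(s)z^2+O(|z|^3).
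\]
The function $\tilde w+G$ equals $1$ at $y=0$ and $0$ at $s=0$, away from the origin. Its image under $\partial_s-\frac12\partial_{yy}$ is zero below $b$ and $O(\sigma)$ between $b$ and $\beta$. By \eqref{eq:q-uniform}, the process $(t-r,X_r)$ spends expected time $O(\sigma^2L)$ between these curves before $\theta$.

Let $\mathcal E:=\{\theta\le t,\ X_\theta>0\}$, so that $\int_0^t\phi_*f\,ds=G(t)-\E[G(t-\theta);\mathcal E]$. It\^o's formula for $(\tilde w+G)(t-r,X_r)$ gives
\[
A=\E\tilde w(t,X_0)-\E[\tilde w(t-\theta,\beta(t-\theta));\mathcal E]+O(\sigma^3L).
\]
Since $d\to0$, we have $\Pbb(\mathcal E)\to1$ and $\theta\to0$ in probability. Therefore
\begin{equation}\label{eq:A}
NA=\frac L{2\pi}\Big(\frac1\eta\int_x^{x+\eta}z^2dz-(x+\eta)^2+o(1)\Big)=-\frac{\eta L}{2\pi}\Big(x+\frac{2\eta}3+o(1)\Big).
\end{equation}

\smallskip\noindent\emph{Step 3: the martingale.}
By \eqref{eq:q-uniform}, times $s\le t/2$ contribute $O(Nd^2)=O(L)$ to the quadratic variation of $\cM$. The remaining part is
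\[
N\int_{t/2}^t\!\!\int q^2u\,dy\,ds+\int_{t/2}^t\!\!\int(w_N-Nw)\,\partial_y(q^2)\,dy\,ds .
\]
Write $r=t-s$ and $y=\beta(s)-z$. By unimodality and \eqref{eq:q-uniform}, the variation of $q^2$ over $\{z\ge i\sqrt{d^2+r}\}$ is at most $Cd^2(d^2+r)^{-2}e^{-ci^2}$ for each integer $i\ge0$. With \eqref{eq:profile}, the second term thus has $L^1$ norm at most
\[
CN\sigma d^2\int_0^\infty(d^2+r)^{-3/2}dr=O(L).
\]
In the first term, $\int q^2u\,dy\le Cd^2/(d^2+r)$. So the ranges $r\le d^2L$ and $r\ge1/L$ contribute $O(L\log L)$. For $d^2L\le r\le1/L$, and $z/\sqrt r$ in a compact subset of $(0,\infty)$, \eqref{eq:girsanov} and the smoothness of $u$ give, uniformly,
\[
q(s,y)\sim\frac dr\,z\,g_r(z),\qquad u(s,y)\sim2f(t)z .
\]
By \eqref{eq:q-uniform} and dominated convergence,
\[
\int q^2u\,dy\sim\frac{f(t)d^2}{\pi r^3}\int_0^\infty z^3e^{-z^2/r}dz=\frac{f(t)d^2}{2\pi r}.
\]
The integral of $1/r$ over this range is asymptotic to $L$. Hence the quadratic variation, divided by $(\eta L/2\pi)^2$, tends to $1$ in probability. By the Dambis--Dubins--Schwarz theorem, $2\pi\cM/(\eta L)$ converges in law to a standard normal variable $\mathcal N$. Combining \eqref{eq:inclusion} and \eqref{eq:A}, and then letting $\eta\to0$, we get
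\begin{equation}\label{eq:domination}
\limsup_{N\to\infty}\Pbb(\delta_k\le x\sigma)\le\Pbb(\mathcal N\le x).
\end{equation}

\smallskip\noindent\emph{Step 4: the mean.}
Use \eqref{eq:local-mean} with $H=1$. By Proposition~\ref{prop:apriori},
\[
\E\delta_j\le\varrho\,\E\Pi(\delta_j/\varrho)+\E\delta_j^2/\varrho\le C\eps_kLk^{-1/4}.
\]
Lemma~\ref{lem:sliding} then gives $\E\delta_k\le C\eps_k=o(\sigma)$. The variables $\delta_k/\sigma$ have bounded third absolute moments. So every limit law has nonpositive mean, and by \eqref{eq:domination} it stochastically dominates the law of $\mathcal N$. It must equal that law, and the second moments converge.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}

With $h,\gamma,\psi$ as in \eqref{eq:gamma}, let $U(t,y):=\int_y^{b(t)}h(t,y')\,dy'\ge0$ for $y\le b(t)$. The function $h$ is smooth up to the curve $b$. This includes $t=T$, because near the curve $h$ extends by zero to later times. In particular, $\gamma$ is smooth and nonnegative, with $\gamma(T)=0$. Direct differentiation gives
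\[
U_t+\tfrac12U_{yy}=\gamma,\qquad U_y(t,0)=-1,\qquad U(T,\cdot)=0,\qquad U(t,b(t)+z)=\gamma(t)z^2+O(|z|^3).
\]

First extend $U$ by zero above $b$. It\^o's formula gives $\E[M_\tau-\psi(\tau)]\le U(0,0)$ for every stopping time $\tau\le T$, with equality for $\tau_b\wedge T$. Rounding $\tau_b$ up to the next date produces a stopping time with law $\mu_N$ and no smaller reward. Since $|n-Np|\le1$, it follows that
\begin{equation}\label{eq:relaxed-value}
N\cV(\mu_N)=NU(0,0)+\sum_k\psi(t_k\wedge T)+O(1).
\end{equation}

Now extend $U$ instead by $\gamma(t)(y-b(t))^2$ above $b$. Then $U_t+\frac12U_{yy}=\gamma+O(z+z^2)$, where $z=(y-b(t))^+$. Apply It\^o's formula to the $N$ paths, and use Theorem~\ref{thm:rule} and \eqref{eq:relaxed-value}. With $z^i_s:=(R^i_s-b(s))^+$, we obtain
\[
\Gamma_N=\sum_{k<K}\E U(t_k,\xi_k)+O\Big(1+\E\sum_i\int_0^{\hat\tau_i\wedge T}\big(z^i_s+(z^i_s)^2\big)\,ds\Big).
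\]
For a large constant $a$, the drift of $e^{as}(z^i_s)^3$ is at least $z^i_s+(z^i_s)^2$. Stopping this process at $\hat\tau_i\wedge t_K$ bounds the last expectation by $C\sum_{k<K}\E|\delta_k|^3+CN\E|\delta_K|^3$. Hence
\[
\Gamma_N=\sum_{k<K}\gamma(t_k)\E\delta_k^2+O\Big(1+\sum_{k<K}\E|\delta_k|^3+N\E|\delta_K|^3\Big).
\]
By Lemma~\ref{lem:crude}, the indices $k<k_0$ contribute $O((\log L)^2)$ to both sums. By Proposition~\ref{prop:apriori} and $\eps_k\le Ck^{-1/2}$, the other cubic terms add up to $O(L^{3/2}k_0^{-1/2})=O(\sqrt L)$. Therefore
\[
\frac{\Gamma_N}L=\sum_{k_0\le k<K}\gamma(t_k)\,\eps_k^2\,\frac{\E\delta_k^2}{\eps_k^2L}+o(1).
\]
The last ratio is bounded, and $\eps_k^2\asymp t_{k+1}-t_k$. So, for any $s>0$, the dates before $s$ contribute $O(s)+o(1)$. For the dates in $[s,T]$, the ratio tends uniformly to $1/(2\pi)$ by Proposition~\ref{prop:clt}, and $\eps_k^2/(t_{k+1}-t_k)\to1$ uniformly. Letting $N\to\infty$ and then $s\to0$, we conclude that
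\[
\frac{\Gamma_N}{\log N}\longrightarrow\frac1{2\pi}\int_0^T\gamma(t)\,dt=\frac{\Lambda_T}{2\pi}.
\]
This proves the theorem.\qed

\begin{thebibliography}{99}\small

\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.

\bibitem{BEH} E. Bayraktar, I. Ekren and X. He. Mean-field optimal stopping with endogenous quantile cutoffs. arXiv:2609.03277, 2026.

\bibitem{BM} E. Bayraktar and C. W. Miller. Distribution-constrained optimal stopping. \emph{Math. Finance} 29, 2019.

\bibitem{BEES} M. Beiglb\"ock, M. Eder, C. Elgert and U. Schmock. Geometry of distribution-constrained optimal stopping problems. \emph{Probab. Theory Related Fields} 172, 2018.

\bibitem{BBNP} J. Berestycki, \'E. Brunet, J. Nolen and S. Penington. Brownian bees in the infinite swarm limit. \emph{Ann. Probab.} 50, 2022.

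\bibitem{Bor} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.

\bibitem{Bray} R. L. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

\bibitem{BS} D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. \emph{Management Sci.} 66, 2020.

\bibitem{DFPS} A. De Masi, P. A. Ferrari, E. Presutti and N. Soprano-Loto. Hydrodynamics of the $N$-BBM process. In \emph{Stochastic Dynamics Out of Equilibrium}, Springer, 2019.

\bibitem{DZ} S. Deng and X. Zhang. Distribution-constrained maximum stopping of maximum type. arXiv:2610.01585, 2026.

\bibitem{GGY} N. Gast, B. Gaujal and C. Yan. Linear program-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. \emph{Math. Oper. Res.} 49, 2024.

\bibitem{Kl} A. Klump. The inverse first-passage time problem as hydrodynamic limit of a particle system. \emph{Methodol. Comput. Appl. Probab.} 25, 2023.

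\bibitem{KS} T. Kruse and P. Strack. An inverse optimal stopping problem for diffusion processes. \emph{Math. Oper. Res.} 44, 2019.

\bibitem{Lie} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{Lue} G. S. Lueker. Average-case analysis of off-line and on-line knapsack problems. \emph{J. Algorithms} 29, 1998.

\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem{SSM} M. Siboni, P. Sasorov and B. Meerson. Fluctuations of a swarm of Brownian bees. \emph{Phys. Rev. E} 104, 2021.

\bibitem{Ste} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.

\bibitem{TTZ} M. Talbi, N. Touzi and J. Zhang. From finite population optimal stopping to mean field optimal stopping. \emph{Ann. Appl. Probab.} 34, 2024.

\bibitem{Whi} P. Whittle. Restless bandits: activity allocation in a changing world. \emph{J. Appl. Probab.} 25A, 1988.

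\end{thebibliography}
\end{document}
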